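# Sharp Worst-Case Rates for the Wasserstein Two-Sample Test in a Tree Metric Space of Growing Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how the Wasserstein double resampling test of Tanaka-Ishii and Kobayashi depends on the size of the trees. Consider the $M$ ordered trees with $N$ nodes over a fixed alphabet, under the unit-cost edit distance. Let $K\ge2$ be the resampling size, no larger than either sample, and put $L=\log(M/K)$. We show that the null and permuted $p$-Wasserstein statistics have worst-case order $\rho=1+L/\log(2+N/L)$ for $K<M$, and $\rho=(M/K)^{1/(2p)}$ for $K\ge M$.

The same $\rho$ is the order of the test's detection radius as $N,K\to\infty$, provided that $M/K$ exceeds a sufficiently large power of $N$ and both samples are much larger than $N^pK$. Every pair of distributions at distance at least $C\rho$ is then detected, while some pairs at distance at least $c\rho$ give p-values tending to one. We also find, in every finite metric space, the exact worst-case order of the mass that these statistics must move by at least a given distance.

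## 1 Introduction

This article analyzes a two-sample test for trees when the tree space is large. Tanaka-Ishii and Kobayashi resample $K$ trees from each of two samples, of sizes $n,m\ge K$, drawn from distributions $P_1,P_2$. They compare the Wasserstein distance $\mathcal W_p$ between the resamples with its values after random permutations, and they average the resulting p-values.

Their Proposition 1 fixes a finite space and lets $K\to\infty$. It shows that the permuted statistic is of order at most $K^{-1/(2p)}$ in probability. The observed statistic obeys the same bound if $P_1=P_2$, and otherwise it approaches $\mathcal W_p(P_1,P_2)$ at rate $K^{-1/2}$.

The constants there depend on the space and the distributions. Their experiments, however, use $K=50$ and trees with 20 nodes, of which there are about $1.8\times10^9$ shapes. This calls for bounds that hold jointly in $K$ and the tree size $N$. We prove three such results.

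1. In any finite metric space, and for any $r>0$ up to the diameter, the mass that the null or permuted statistic must move by at least $r$ has worst-case order $\min\{1,\sqrt{\alpha(r)/K}\}$. Here $\alpha(r)$ is the packing number at that same radius (Theorem 1).
2. For $N$-node trees, these statistics have worst-case order $\rho$, with constants depending only on $p$ and the alphabet (Theorem 2). Fixing $N$ recovers Proposition 1 for this space. Its rate describes the worst case only once $K$ reaches the order of the total number of trees.
3. Packing numbers control the power from both sides (Theorem 3). Under the restrictions in the abstract, the detection radius has order $\rho$ (Corollary 4).

These are worst-case results over all distributions. They make no claim about a particular corpus.

## 2 Related Work

Three lines of work bear on this article: 1. convergence of empirical measures; 2. Wasserstein tests; and 3. combinatorial counting methods.

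Proposition 1 rests on the fixed-space limit theorems of Sommerfeld and Munk (2018). Finite-sample bounds through nested partitions go back to Dudley (1969). They were developed by Boissard and Le Gouic (2014), Weed and Bach (2019), Sommerfeld *et al.* (2019), and Dedecker *et al.* (2026). Boedihardjo (2025) characterizes the mean $\mathcal W_1$ error through quantization errors, up to polylogarithmic factors. These general results leave the geometry of a given space to be computed. Our Lemma 4 uses the standard partition argument, and its new input is a two-sided packing estimate for the tree edit distance.

The quantity in Theorem 1 underlies the Prokhorov distance and is the perturbed variation of Harel and Mannor (2012). Partition arguments bound it through the number of cells of diameter less than $r$. That number is at least $\alpha(r)$ and can be arbitrarily larger. Passing from packings to partitions doubles the radius, a loss that Theorem 1 avoids.

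For testing, Do Ba *et al.* (2011) and Deng *et al.* (2017) study sample complexity under Wasserstein separation. Lee *et al.* (2026) treat general metric spaces under privacy constraints. Closest to our power analysis are Maillard and Saumard (2026), who give finite-sample sufficient conditions for the power of permutation tests, including the $\mathcal W_1$ test. We treat the double resampling test on trees for every $p\ge1$, and we construct alternatives showing that our radius is sharp in the range of Corollary 4. The construction is related to the failure of energy statistics in metrics that are not of negative type (Lyons, 2013).

We also borrow several counting ideas. Sphere packing after discarding atypical words follows Levenshtein (1966). Representing a set by a net inside it is a form of sample compression (Gottlieb *et al.*, 2014). Bounding a packing number through a random sample follows Haussler (1995).

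## 3 Tree Metric Space

### 3.1 Trees and Their Edit Distance

Fix $p\ge1$ and an alphabet of $q\ge1$ labels, where $q=1$ gives unlabeled trees. Unless indicated otherwise, $c$ and $C$ are positive constants that depend only on $p,q$ and may change between occurrences.

Let $T_N$ be the set of labeled rooted ordered trees with $N$ nodes. Its size is
$$M=M_N=\frac{q^N}{N}\binom{2N-2}{N-1},$$
so $2^{N-2}\le M_N\le4qM_{N-1}$. We write a tree as its depth-first word of $2N$ parentheses, with one matching pair for each node.

A *mapping* between two trees pairs some of their nodes, so that erasing all other nodes leaves identical parenthesis words with paired nodes in the same places. Its cost is the number of unpaired nodes plus the number of pairs with different labels. The unit-cost tree edit distance $d$ is the least cost of a mapping (Tai, 1979; Zhang and Shasha, 1989). It is an integer-valued metric, bounded by $2N$ on $T_N$.

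### 3.2 Packing Numbers

In a finite metric space, let $\alpha(r)$ be the largest number of points with pairwise distances at least $r$. For $T_N$ we write $\alpha_N(r)$. Put $\varphi(r)=r\log(2eN/r)$. On $(0,2N]$ this function is increasing, and $r\le\varphi(r)\le2N$.

**Lemma 1.** *For integers $r$,*
$$\alpha_N(r)\ge Me^{-C\varphi(r)}\quad(1\le r\le2N),\qquad \alpha_N(r)\le CMe^{-c\varphi(r)}\quad(5\le r\le2N).$$

*Proof.* A mapping of cost at most $r$ between $t,t'\in T_N$ leaves at most $r/2$ nodes unpaired in each tree. Given $t$, the tree $t'$ is therefore determined by three lists of length at most $r$:

- the unpaired nodes of $t$;
- the positions and types of the unpaired parentheses of $t'$;
- the nodes of $t'$ whose labels are not inherited, together with their labels.

Thus a ball of radius $r$ has at most $(2eN/r)^{3r}(2q)^r\le e^{C\varphi(r)}$ elements. Greedy selection gives the lower bound.

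For the upper bound, we may assume $N\ge400$. Cut the word into $\lfloor N/3\rfloor$ blocks of six letters and a remainder. Call a block *switchable* if it is `((()))` or `(()())`. Exchanging these two patterns moves one leaf and costs at most 2.

In a uniformly random binary word, the blocks are switchable independently with probability $1/32$. By Chernoff's bound, fewer than $N/200$ are switchable with probability at most $e^{-cN}$. Tree words form a fraction at least $1/(8N^2)$ of all words. Hence all but $CMe^{-cN}$ trees have at least $N/200$ switchable blocks.

Put $k=\min\{\lfloor(r-1)/4\rfloor,\lfloor N/400\rfloor\}$. Switching $k$ blocks shows that the ball of radius $2k$ around each such tree has at least $(N/(200k))^k$ elements. These balls are disjoint when their centers are at distance at least $r$. Therefore
$$\alpha_N(r)\le M(200k/N)^k+CMe^{-cN}.$$
Since $cr\le k\le r$ and $N/(200k)\ge2$, the claim follows. □

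For $2\le K<M$, put $L=\log(M/K)$ and $\rho=1+L/\log(2+N/L)$. For $K\ge M$, put $L=0$ and $\rho=(M/K)^{1/(2p)}$. We write $\rho_1$ for the value at $p=1$.

Always $\rho\le CN$. Appendix B verifies that $\rho$ inverts $\varphi$ in the following sense. For each $a>0$ there are $c_a,C_a>0$ such that, when $K\le M$ and $0<r\le2N$,
$$r\le c_a(\rho-1)\ \Rightarrow\ \varphi(r)\le aL,\qquad r\ge C_a\rho\ \Rightarrow\ \varphi(r)\ge aL.\tag{1}$$

### 3.3 Product Subspaces

Let $R,J\ge1$ be integers, let $x\in\{0,\dots,R\}^J$, and let $\sigma,\tau$ be trees. Define $\Phi(\sigma,x,\tau)$ by attaching to a new root, from left to right, the tree $\sigma$, then paths with
$$2R+x_1,\ 2R-x_1,\ \dots,\ 2R+x_J,\ 2R-x_J$$
nodes, and then $\tau$. All new nodes carry one fixed label.

**Lemma 2.** *Suppose that $\sigma,\sigma'$ have equal sizes, and so do $\tau,\tau'$. With $\delta=d(\sigma,\sigma')+2\|x-x'\|_1+d(\tau,\tau')$,*
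$$\min\{R,\delta\}\le d\big(\Phi(\sigma,x,\tau),\Phi(\sigma',x',\tau')\big)\le\delta.$$

*Proof.* Mapping corresponding parts separately gives the upper bound.

Now take a mapping of cost less than $R$. The trees have equal sizes, so each word has fewer than $R$ unpaired parentheses. Every paired parenthesis thus moves by fewer than $R$ positions. The same holds for the *midpoint* of a paired node, meaning the average position of its two parentheses.

A node other than the root misses an entire path, and hence at least $2R$ letters at one end of the word. It therefore cannot be paired with the root.

The $j$th pair of paths occupies the same positions $o+1,\dots,o+8R$ in both words. All nodes of its first path have midpoint $o+2R+x_j+\frac12$, and all nodes of its second have midpoint $o+6R+x_j+\frac12$. In the other tree, $x'_j$ replaces $x_j$. So midpoints in noncorresponding parts differ by more than $R$.

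The mapping therefore splits into mappings between corresponding parts. Each of the two $j$th paths costs at least $|x_j-x'_j|$, so the total cost is at least $\delta$. □

## 4 Statistical Test in a Large Tree Metric Space

### 4.1 Double Resampling

Assume $2\le K\le\min(n,m)$ throughout. Take independent i.i.d. samples of sizes $n,m$ from $P_1,P_2$, and draw $K$ points with replacement from each. Let $\mu,\nu$ be the empirical distributions of the two resamples. Split the $2K$ pooled points uniformly into two groups of size $K$, with empirical distributions $\mu',\nu'$. Put
$$\Delta=\mathcal W_p(P_1,P_2),\quad D_0=\mathcal W_p(\mu,\nu),\quad D_1=\mathcal W_p(\mu',\nu'),\quad\beta=\Pr(D_1\ge D_0).$$
Here $\mathcal W_p^p$ is the least value of $\int d^p\,\mathrm d\gamma$ over couplings $\gamma$ of two measures of equal mass.

With $B$ random splits, the p-value is $(1+\#\{1\le b\le B:D_b\ge D_0\})/(B+1)$. The test reports its average $\bar p$ over $S$ resamplings. For every $B$ and $S$,
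$$\frac1{B+1}\le\bar p\le1,\qquad \mathbb E\bar p=\frac{1+B\beta}{B+1}.\tag{2}$$

We record three elementary facts. First, the multiplicity $m_i$ with which an original observation is drawn is binomial with mean at most one. Summing over either sample gives
$$\mathbb E\sum_i m_i^4\le15K.\tag{3}$$
Second, if $j$ pooled points are marked, the difference between the marked counts of the two groups has mean zero and variance
$$j(2K-j)/(2K-1)\le j.\tag{4}$$
Third, conditioning on the original samples and using (4) give, for every set $F$,
$$\operatorname{Var}\mu(F)\le\frac{2P_1(F)}K,\quad \operatorname{Var}\nu(F)\le\frac{2P_2(F)}K,\quad \mathbb E(\mu'(F)-\nu'(F))^2\le\frac{P_1(F)+P_2(F)}K.\tag{5}$$

### 4.2 Mass Moved by a Given Distance

Let $u_r(\mu,\nu)$ be the minimum of $\gamma\{d\ge r\}$ over couplings $\gamma$ of $\mu$ and $\nu$. This function is jointly convex. We bound it with the following lemma, proved in Appendix A.

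**Lemma 3.** *Let a graph on $v$ vertices have independence number $\alpha$. Color its vertices red or blue by independent fair coins. A largest red–blue matching leaves at most $C\sqrt{\alpha v}$ vertices unmatched in expectation, where $C$ is absolute.*

**Theorem 1.** *Let $T$ be any finite metric space, let $0<r\le\operatorname{diam}T$, and put $\varepsilon=\min\{1,\sqrt{\alpha(r)/K}\}$. The following hold with absolute constants.*

*(1) If $P_1=P_2$, then $\mathbb Eu_r(\mu,\nu)\le C\varepsilon$.*

*(2) For all $P_1,P_2$, we have $\mathbb Eu_r(\mu',\nu')\le C\varepsilon$.*

*(3) For some $P_1=P_2$, each of the events $u_r(\mu,\nu)\ge c\varepsilon$ and $u_r(\mu',\nu')\ge c\varepsilon$ has probability at least $c$.*

*Proof.* (2) Condition on the pooled points, and join two of them when their distance is less than $r$. This graph has independence number at most $\alpha(r)$. Color it by fair coins, and then recolor uniformly chosen vertices of the majority color until the colors balance.

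The result is a uniform split. At most $\sqrt K$ vertices are recolored in expectation, and each destroys at most one matching edge. Lemma 3 and the bound $u_r\le1$ give (2).

(1) For two independent i.i.d. samples of equal size $a$ from one distribution, exchangeability and the preceding argument give $\mathbb Eu_r\le C\sqrt{\alpha(r)/a}$. This also holds for sizes $a\le b$, by convexity, because the larger empirical distribution is the average of those of its $a$-element subsamples.

We now use the layer decomposition familiar from multiplier inequalities (van der Vaart and Wellner, 1996, Section 2.9). Let $a_k$ count the observations of the first sample drawn at least $k$ times, and let $\mu_k$ be their empirical distribution. Then $\mu=\sum_k(a_k/K)\mu_k$. Likewise write $\nu=\sum_l(b_l/K)\nu_l$.

Given the resampling indices, $\mu_k$ and $\nu_l$ come from independent i.i.d. samples. Omitting empty layers, convexity gives
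$$\mathbb Eu_r(\mu,\nu)\le C\sqrt{\alpha(r)}\;\mathbb E\sum_{k,l}\frac{a_kb_l}{K^2}\big(a_k^{-1/2}+b_l^{-1/2}\big)=\frac{C\sqrt{\alpha(r)}}K\,\mathbb E\sum_k\big(\sqrt{a_k}+\sqrt{b_k}\big).$$
By Cauchy–Schwarz, $\sum_k\sqrt{a_k}\le C(\sum_kk^2a_k)^{1/2}\le C(\sum_im_i^3)^{1/2}$. The same holds for $b_k$, so (3) finishes this part.

(3) Let $P_1=P_2$ be uniform on $J=\min\{K,\alpha(r)\}\ge2$ points with pairwise distances at least $r$. On this set, $u_r$ is the total variation distance.

Fix an atom, and let $V$ be the difference between its counts in the two groups, either observed or permuted. Given the indices and the split, $V=\sum_iw_i\xi_i$. The sum runs over the original observations, the $\xi_i$ are independent Bernoulli$(1/J)$ variables, $\sum_iw_i=0$, and $|w_i|\le m_i$.

We have $\mathbb E\sum_iw_i^2\ge K$. For the observed groups this holds because $|w_i|=m_i$. For the permuted groups it follows from (4) and $m_i\le K$. At most $2K$ weights are nonzero, so $(\sum w_i^2)^2\le2K\sum w_i^4$. By (3),
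$$\mathbb EV^2\ge\frac K{2J},\qquad \mathbb EV^4\le\frac1J\mathbb E\sum w_i^4+\frac3{J^2}\mathbb E\Big(\sum w_i^2\Big)^2\le210\Big(\frac KJ\Big)^2.$$
Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}\ge c\sqrt{K/J}$. Summing over atoms gives $\mathbb Eu_r\ge c\varepsilon$, while Minkowski's inequality gives $\mathbb Eu_r^2\le C\varepsilon^2$. The Paley–Zygmund inequality completes the proof. □

Note that partitions cannot give this result. Take a triangle-free graph with large chromatic number, and assign distance 2 to its edges and 1 to all other pairs. Then $\alpha(2)=2$, whereas arbitrarily many cells of diameter less than 2 may be needed.

### 4.3 Order of the Statistics

From now on, the space is $T_N$ with $N\ge3$.

**Lemma 4.** *Let $\lambda,\lambda'$ be random measures on $T_N$ with equal total mass, at most one. Suppose that a probability measure $H$ with at most $J$ atoms satisfies $\mathbb E(\lambda(F)-\lambda'(F))^2\le4H(F)/K$ for all $F$. Then $\mathbb E\mathcal W_p^p(\lambda,\lambda')\le C\rho^p$. If $K\le M$, then also $\mathbb E\mathcal W_p^p(\lambda,\lambda')\le C(J/K)^{1/4}\rho^p$.*

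*Proof.* Put $\mathcal N_0=T_N$. Let $\mathcal N_j$ be a maximal subset of $\mathcal N_{j-1}$ with pairwise distances at least $2^j$. Assign each point of $\mathcal N_{j-1}$ to a nearest point of $\mathcal N_j$. Composing these assignments gives nested partitions $\mathcal P_j$, each with at most $\alpha_N(2^j)$ cells of diameter at most $2^{j+2}$. There is a single cell once $2^j>2N$.

Matching as much mass as possible within cells, level by level, gives
$$\mathcal W_p^p(\lambda,\lambda')\le\sum_{2^j\le2N}2^{(j+3)p}\sum_{F\in\mathcal P_j}|\lambda(F)-\lambda'(F)|.$$
By Cauchy–Schwarz, the inner sum has mean at most $2\min\{1,J/K,\alpha_N(2^j)/K\}^{1/2}$.

If $K\ge M$, Lemma 1 gives $\alpha_N(2^j)\le CMe^{-c2^j}$. The total is then at most $C\sqrt{M/K}=C\rho^p$.

If $K\le M$, Lemma 1 and (1) give $\alpha_N(2^j)/K\le Ce^{-c2^j}$ whenever $2^j$ exceeds a sufficiently large multiple of $\rho$. Hence
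$$\sum_{2^j\le2N}2^{jp}\min\{1,\alpha_N(2^j)/K\}^{1/4}\le C\rho^p.$$
Both claims follow from $\min\{1,a,b\}^{1/2}\le\min\{1,a\}^{1/4}\min\{1,b\}^{1/4}$. □

**Theorem 2.** *Let $N\ge3$ and $2\le K\le\min(n,m)$.*

*(1) For all $P_1,P_2$ on $T_N$,*
$$(\mathbb E|D_0-\Delta|^p)^{1/p}\le C\rho,\qquad(\mathbb ED_1^p)^{1/p}\le C\rho.$$

*(2) If $P_1\ne P_2$, then also $\mathbb E|D_0-\Delta|\le C(N/\Delta)^{p-1}\rho_1$.*

*(3) For some $P_1=P_2$, each of the events $D_0\ge c\rho$ and $D_1\ge c\rho$ has probability at least $c$.*

*Proof.* (1) By (5), Lemma 4 applies to $(\mu,P_1)$, $(\nu,P_2)$, and $(\mu',\nu')$. The triangle inequality gives $|D_0-\Delta|\le\mathcal W_p(\mu,P_1)+\mathcal W_p(\nu,P_2)$.

(2) The cost $d^p$ is $p(2N)^{p-1}$-Lipschitz in each argument. Gluing couplings therefore gives
$$\Delta^{p-1}|D_0-\Delta|\le|D_0^p-\Delta^p|\le p(2N)^{p-1}\big(\mathcal W_1(\mu,P_1)+\mathcal W_1(\nu,P_2)\big).$$
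Apply Lemma 4 with exponent one.

(3) Use $\mathcal W_p^p\ge r^pu_r$ and Theorem 1(3). For $K\ge M$, take $r=1$, for which $\alpha_N(r)=M$. For $K<M$, take $r=\max\{1,\lfloor c'(\rho-1)\rfloor\}$. If $c'$ is small enough, Lemma 1 and (1) give $\alpha_N(r)\ge K$, and $r\ge c\rho$. □

Note that for fixed $N$ and $K\to\infty$, parts (1) and (2) give all the assertions of Proposition 1 on $T_N$. For $K\ge M$, they save a factor of order $N$ over the bound based only on cardinality and diameter. For $K\le M^{1-a}$ with fixed $a>0$, the worst-case null statistic remains of order $N$.

### 4.4 Power of the Test

A large null statistic does not by itself limit the power, since the permutations calibrate it. The lower bound below therefore needs a separate construction.

**Theorem 3.** *Let $R\ge1$ be an integer.*

*(1) If $\Delta\ge R$, then $\beta\le CN^p\sqrt{\alpha_N(R)/K}$.*

*(2) For each $\eta\in(0,1/2]$, there are a positive integer $A$ and positive constants $c_\eta,C_\eta$, depending only on $p,q,\eta$, with the following property. Suppose that*
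$$N>AR,\qquad C_\eta\le K\le\alpha_{N-AR}(R),\qquad R\ge C_\eta\log(2\rho).$$
*Then there are $P_1,P_2$ on $T_N$ whose supports are at distance at least $(1-\eta)R$ and for which*
$$1-\beta\le C_\eta\exp\big(-c_\eta K(R/N)^{2p}\big)+C_\eta\frac{N^pK}{\min(n,m)}.$$

*Proof.* (1) Convexity gives $\mathbb ED_0^p\ge\Delta^p\ge R^p$. Changing one resampling index changes $D_0^p$ by at most $(2N)^p/K$. Changing original observation $i$ changes it by at most $m_i(2N)^p/K$. The Efron–Stein inequality and (3) give $\operatorname{Var}D_0^p\le CN^{2p}/K$. Hence
$$\Pr(D_0^p\le R^p-\tfrac12)\le CN^p/\sqrt K.$$
Distances are integers, so $D_1^p\le(R-1)^p+(2N)^pu_R(\mu',\nu')$. Since $(R-1)^p\le R^p-1$, Theorem 1 and Markov's inequality give
$$\Pr(D_1^p\ge R^p-\tfrac12)\le CN^p\sqrt{\alpha_N(R)/K}.$$
Adding the two bounds proves (1).

(2) We arrange that all distinct points at distance less than $R$ come from different distributions. A permutation then makes about half of these cheap pairs unavailable.

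*Construction.* By Lemma 1, there is an integer $A_0$, depending only on $q$, such that $T_{A_0R-1}$ contains a set $\mathcal A$ of at least $e^R$ trees with pairwise distances at least $R$. Put $k=\lceil16/\eta\rceil$. Let $Z\ge24$ be an even constant, chosen below, and set $A=A_0+4(k+Z)$. We choose $C_\eta$ last, so we may assume $K\ge Z$ and $R\ge4/\eta$.

By hypothesis, $T_{N-AR}$ contains a set $\mathcal C$ of $K$ trees with pairwise distances at least $R$. Choose $\Lambda=\lceil24K/Z\rceil\le K$ distinct pairs $(\sigma,\tau)\in\mathcal A\times\mathcal C$, using exactly $J=\lceil\Lambda/|\mathcal A|\rceil$ values of $\tau$. Either $J=1$ or $J\le2Ke^{-R}$.

Put $h=\lceil(1-\eta)R/2\rceil$ and $h'=\lceil R/4\rceil$. For each chosen pair, each $x\in\{0,1\}^k$, and each residue $z$ modulo $Z$, form the tree
$$\Phi\big(\sigma,(hx,h'e_z),\tau\big)\in T_N,$$
where $e_z$ is a coordinate vector in $\mathbb Z^Z$. Let $P_1$ be uniform on those trees for which $\|x\|_1+z$ is even, and let $P_2$ be uniform on the others.

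Varying only $x$ gives a *cube*, and varying only $z$ gives a *fiber*. Lemma 2 yields three facts:

- Neighbors in a cube have distance $s=2h$, where $(1-\eta)R\le s\le(1-\eta/2)R$.
- All other distinct points have distance at least $R$, because $2s\ge R$ and $4h'\ge R$.
- Each fiber has diameter at most $R+3$.

In particular, the two supports are at distance at least $(1-\eta)R$.

The saving on a neighboring pair is $G=R^p-s^p\ge\eta R^p/2$, so $kG\ge8R^p$. There are $Q=Z\Lambda\in[24K,25K]$ cubes. Put $\theta=K/(2^{k-1}Q)$, which lies between positive constants depending only on $\eta$. Until the last step, suppose that the two resamples are i.i.d. from $P_1$ and $P_2$.

*The permuted statistic.* In expectation, the pooled sample contains $\theta kK$ neighboring pairs and at most $\theta K$ coincident pairs. A random split separates a given pair with probability $K/(2K-1)\le2/3$. Every other pair costs at least $R^p$. Since an optimal coupling can be taken to be a perfect matching,
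$$\mathbb ED_1^p\ge R^p-\tfrac23\theta(kG+R^p).\tag{6}$$

*The observed statistic.* We transport the sample in three stages. First, match two neighboring points whenever they are the only sample points in their cube. The expected number of these pairs is
$$\theta kK(1-1/Q)^{2K-2}\ge\tfrac{11}{12}\theta kK.$$

Second, match as many remaining points as possible within each fiber $F$. Let $b_F$ be the difference between the two samples' counts in $F$ after the first stage. Shifting $z$ by one and exchanging the samples preserves their joint law and reverses $b_F$. Thus $\mathbb Eb_F=0$.

Changing one sample point affects the first-stage status of at most two other points in each of two cubes. It therefore changes the vector $(b_F)$ by at most 6 in $\ell_1$. The Efron–Stein inequality gives $\sum_F\mathbb Eb_F^2\le36K$. There are $2K/(\theta Z)$ fibers, so the expected number of points still unmatched is
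$$\mathbb E\sum_F|b_F|\le9K/\sqrt{\theta Z}.$$

Third, move each unmatched point to a fixed representative with the same $\tau$. By Lemma 2, the distance is at most $(k+4+2A_0)R$. Give each moved point mass $1/K$, obtaining measures $\lambda,\lambda'$.

All earlier pairs share their value of $\tau$. Hence $\lambda-\lambda'$ is the image of $\mu-\nu$ under the map to representatives. The images of $P_1$ and $P_2$ coincide and have $J$ atoms. Since $K\le M$, Lemma 4 gives $\mathbb E\mathcal W_p^p(\lambda,\lambda')\le Ce^{-R/4}\rho^p$. This includes $J=1$, where the cost is zero.

Combining the stages gives
$$\mathbb ED_0^p\le(R+3)^p-\tfrac{11}{12}\theta kG+\frac{C(k+4+2A_0)^pR^p}{\sqrt{\theta Z}}+Ce^{-R/4}\rho^p.\tag{7}$$
Choose $Z$ so that the third term is at most $\theta R^p/9$. Then choose $C_\eta$ so that $R\ge C_\eta\log(2\rho)$ makes both the fourth term and $(R+3)^p-R^p$ at most $\theta R^p/9$. By (6) and (7),
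$$\mathbb ED_1^p-\mathbb ED_0^p\ge\tfrac14\theta kG-\tfrac23\theta R^p-\tfrac13\theta R^p\ge\theta R^p.\tag{8}$$

*Concentration and resampling.* Reveal the $2K$ points, and then reveal the members of the first permuted group one at a time. The Doob martingales of $D_0^p$ and $D_1^p$ have increments bounded by $2(2N)^p/K$. By Azuma's inequality, both statistics are within $\theta R^p/4$ of their means, except with probability $4\exp(-c_\eta K(R/N)^{2p})$.

Finally, take the actual bootstrap resamples and replace each repeated draw of an index by a fresh observation. This produces i.i.d. resamples, with at most $K^2/\min(n,m)$ replacements in expectation. Each replacement changes $D_0^p$ and $D_1^p$ by at most $(2N)^p/K$. By Markov's inequality, both change by less than $\theta R^p/4$, except with probability $C_\eta N^pK/\min(n,m)$. Outside these exceptional events, (8) gives $D_1>D_0$. □

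**Corollary 4.** *There are $c,C,C_0>0$, depending only on $p,q$, such that the following hold as $N\to\infty$, for arbitrary $B$ and $S$.*

*(1) If $K\le M$, then $\mathbb E\bar p-1/(B+1)\to0$ uniformly over pairs with $\Delta\ge C\rho$.*

*(2) If $K\to\infty$, $K\le M/N^{C_0}$, and $\min(n,m)/(N^pK)\to\infty$, then there are pairs with $\Delta\ge c\rho$ for which $\mathbb E\bar p\to1$.*

*Proof.* (1) Take $R=\lceil C'\rho\rceil$ with $C'$ large. We may assume $R\le2N$, since otherwise no pair has $\Delta\ge R$. Lemma 1, (1), and $\varphi(R)\ge\varphi(C')$ give $\alpha_N(R)/K\le CN^{-2p-2}$ for large $N$. Apply Theorem 3(1) and equation (2).

(2) Take $\eta=1/2$ and $R=\lfloor c'(\rho-1)\rfloor$. For small $c'$, we have $N-AR\ge N/2$. When $R\ge1$, Lemma 1 and (1) then give
$$\alpha_{N-AR}(R)\ge M(4q)^{-AR}e^{-C\varphi(R)}\ge Me^{-L}=K.$$
The assumption $L\ge C_0\log N$ implies $\rho\ge C_0/2$. Thus a large $C_0$ ensures $R\ge c'\rho/2$ and $R\ge\max\{1,C_\eta\log(2\rho)\}$.

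It remains to check that $K(R/N)^{2p}\to\infty$. If $K\le\sqrt M$, then $L\ge cN$ and $R\ge cN$. Otherwise, $K$ is exponential in $N$. Theorem 3(2) and equation (2) finish the proof. □

Note that part (1) is empty when $C\rho$ exceeds the diameter. In that case, part (2) already gives failure at a constant fraction of the diameter.

Note also that the pairs in part (2) have total variation distance one. A closeness test distinguishes every such pair from the null hypothesis, with constant error probability, using $O(M^{2/3})$ observations (Chan *et al.*, 2014). For $K$ much larger than $M^{2/3}$, the failure is therefore due to the Wasserstein statistic itself.

## 5 Conclusion

We have replaced the fixed-space rate of the double resampling statistics by matching worst-case bounds for every tree size $N\ge3$ and every resampling size $2\le K\le\min(n,m)$. In the range of Corollary 4, the same rate is the order of the detection radius. Below that radius, distributions with well-separated supports can receive p-values near one, which matters when p-values are read as similarity scores.

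We have not determined the exact detection radius for $K>M/N^{C_0}$, or when the original samples are not much larger than $N^pK$.

## Appendix

### A Matching a Randomly Colored Graph

We prove Lemma 3. By symmetry, it suffices to count unmatched red vertices. Let $\Gamma(I)$ consist of $I$ and its neighbors, and let $\xi(U)$ be the number of red vertices in $U$ minus the number of blue ones. Put
$$\ell=\alpha\log(ev/\alpha),\qquad\mathcal U=\{\Gamma(I):I\text{ independent}\},$$
so that $|\mathcal U|\le e^\ell$.

For each $U\in\mathcal U$, fix a largest matching between $U$ and its complement, and let $b(U)$ be its size. Let $Y_U$ count its edges that are red inside $U$ and blue outside. Then $\mathbb EY_U=b(U)/4$.

*Reduction to $\mathcal U$.* By the deficiency form of Hall's theorem, the number of unmatched red vertices is the maximum of $|F|-|\Gamma(F)\cap\mathrm{Blue}|$ over red sets $F$. Given $F$, choose a maximal independent subset $I$ of $F$, and put $U=\Gamma(I)$. Then $F\subset U\subset\Gamma(F)$.

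For each edge counted by $Y_U$, either its red end lies in $U\setminus F$ or its blue end lies in $\Gamma(F)\setminus U$. These edges are disjoint, so
$$|F|-|\Gamma(F)\cap\mathrm{Blue}|\le\xi(U)-Y_U.$$

*Sets with a large boundary.* Put $b_0=12\sqrt{v\ell}$ and $\mathcal U_0=\{U\in\mathcal U:b(U)\le b_0\}$, which contains the empty set. Changing one color changes $\xi(U)-Y_U$ by at most 3. For $U\in\mathcal U\setminus\mathcal U_0$, McDiarmid's inequality gives
$$\Pr(\xi(U)>Y_U)\le e^{-b_0^2/(72v)}=e^{-2\ell}.$$
Together, these sets contribute at most $ve^{-\ell}\le\alpha\le\sqrt{\alpha v}$ to the expected maximum.

*Packing the remaining sets.* Consider a subfamily of $\mathcal U_0$ whose pairwise symmetric differences have size at least $t$, where $0<t\le v$. We claim that it has at most $(Cv/t)^{3\alpha}$ members.

If $t<6b_0$, then $t/v\le C(\alpha/v)^{1/3}$, and the bound $|\mathcal U|\le(ev/\alpha)^\alpha$ suffices.

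Otherwise, draw $j=\lceil12\alpha v/t\rceil$ independent uniform vertices. For a member $U$, König's theorem gives a set $W$ of at most $b_0$ vertices that meets every edge between $U$ and its complement. Start from $I=\emptyset$, and add each drawn vertex that lies in $U\setminus(W\cup\Gamma(I))$.

Let $y_i$ be the size of this last set after $i$ draws. It is nonincreasing, and the next draw is added with conditional probability $y_i/v$. Since $I$ stays independent, $\alpha\ge j\,\mathbb Ey_j/v$. Thus $y_j\le t/6$ with probability at least $1/2$. Also $\Gamma(I)\subset U\cup W$, so on this event
$$|U\triangle\Gamma(I)|\le|W|+y_j\le t/3.$$

Some outcome of the $j$ draws achieves this for at least half of the subfamily. Those members have distinct sets $I$, each consisting of at most $\alpha$ drawn vertices. The subfamily therefore has at most $2(ej/\alpha)^\alpha\le(Cv/t)^\alpha$ members, which proves the claim.

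*Chaining.* The process $\xi(U)$ has sub-Gaussian increments for the metric $|U\triangle U'|^{1/2}$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds its expected maximum by an absolute multiple of the integral of the square root of the log packing number. Hence
$$\mathbb E\max_{U\in\mathcal U_0}\xi(U)\le C\int_0^{\sqrt v}\sqrt{\alpha\log(Cv/w^2)}\,\mathrm dw\le C\sqrt{\alpha v}.$$
This proves Lemma 3. □

### B Inversion of the Packing Exponent

We verify (1). The case $K=M$ is immediate. Otherwise, put $x=N/L\ge1/\log(4q)$ and $\ell=\log(2+x)$. For $r=\kappa(\rho-1)\le2N$,
$$\varphi(r)/L=\kappa y/\ell,\qquad y=\log(2ex\ell/\kappa)\ge1.$$
Since $x$ is bounded below, $\ell-C\le y+\log\kappa\le C\ell$. Thus $\varphi(r)/L\le C\kappa\log(e/\kappa)$ for $\kappa\le1$, and $\varphi(r)/L\ge c\kappa/\log(e\kappa)$ for $\kappa\ge1$. The first bound tends to zero as $\kappa\to0$, and the second tends to infinity as $\kappa\to\infty$. This gives (1). □

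## References

Boedihardjo, M. T. (2025). Optimality of empirical measures as quantizers. arXiv:2508.02615.

Boissard, E. and Le Gouic, T. (2014). On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.*, **50**, 539–563.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. In *Proceedings of SODA*.

Dedecker, J., Fischer, A., and Michel, B. (2026). Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133.

Deng, S., Li, W., and Wu, X. (2017). Wasserstein identity testing. arXiv:1710.10457.

Do Ba, K., Nguyen, H. L., Nguyen, H. N., and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.*, **48**, 428–442.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, **40**, 40–50.

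Gottlieb, L.-A., Kontorovich, A., and Nisnevitch, P. (2014). Near-optimal sample compression for nearest neighbors. In *Advances in Neural Information Processing Systems*.

Harel, M. and Mannor, S. (2012). The perturbed variation. In *Advances in Neural Information Processing Systems*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, **69**, 217–232.

Lee, B., Kim, I., and Park, C. (2026). Minimax Wasserstein testing under differential privacy. arXiv:2610.14432.

Levenshtein, V. I. (1966). Binary codes capable of correcting deletions, insertions, and reversals. *Soviet Physics Doklady*, **10**, 707–710.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.*, **41**, 3284–3305.

Maillard, G. and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

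Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. Ser. B*, **80**, 219–238.

Sommerfeld, M., Schrieber, J., Zemel, Y., and Munk, A. (2019). Optimal transport: fast probabilistic approximation with exact solvers. *J. Mach. Learn. Res.*, **20**(105).

Tai, K.-C. (1979). The tree-to-tree correction problem. *J. ACM*, **26**, 422–433.

Tanaka-Ishii, K. and Kobayashi, K. Simple Wasserstein two-sample statistical test in a tree metric space applied to sentences in comparison with random trees. Manuscript.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, **25**, 2620–2648.

Zhang, K. and Shasha, D. (1989). Simple fast algorithms for the editing distance between trees and related problems. *SIAM J. Comput.*, **18**, 1245–1262.
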